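# Differentiability of Minimal Time Functions with Nonconvex Dynamics and Convexity of the Target

Claude

*Autonomous unpublished manuscript*

We study the closed targets whose minimal time function is differentiable at every outside point, when the constant dynamics is bounded and star-shaped, with a Lipschitz Minkowski functional, but is not assumed convex. In $\mathbb R^n$, if this functional is $C^1$ away from the origin, such a target must be convex. This extends the Bunt–Motzkin theorem to nonconvex balls. In a Banach space, if the functional is uniformly Gâteaux differentiable, strict Fréchet differentiability or strong attainment at all outside points forces the weak closure of the target to be convex. In the plane, strict differentiability forces convexity exactly when the convex hull of the dynamics is smooth; this criterion fails in $\mathbb R^3$. Finally, for $C^1$ dynamics we characterize the compact targets with a differentiable minimal time function in the plane, and we show that, for an open dense set of $C^1$ dynamics in $\mathbb R^n$, $n\ge2$, the only such compact targets are points.

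*Keywords:* Minimal time function, nonconvex dynamics, Clarke subdifferential, strict differentiability, Chebyshev set.

*2020 Mathematics Subject Classification:* 49J52, 41A65, 52A30.

## 1. Introduction

Hantoute and Zakaryan [11] have studied the minimal time function
$$T(x):=\inf\{t\ge 0:\Omega\cap(x+tF)\neq\emptyset\}=\inf_{y\in\Omega}\rho(y-x),$$
associated with a closed target $\Omega$ in a Banach space, for dynamics $F$ that need not be convex. They only require the Minkowski functional $\rho$ of $F$ to be Lipschitz continuous. Their differentiability results rest on the inclusion
$$\partial_C T(x)\subset-\partial_C\rho(y-x)\quad\text{for some } y\in\Pi(x),\tag{1}$$
where $\Pi(x)$ is the set of points at which the infimum is attained. It is stated in [11, Theorem 4.7(iii)] under a well-posedness condition that is automatic in finite dimensions. In that generality it needs a correction: for the Euclidean ball and a two-point target it fails at the midpoint. We are thus led to ask which targets satisfy (1), or have a differentiable minimal time function, at *every* point $x\notin\Omega$.

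For convex dynamics this is a classical subject. By the theorem of Bunt [6] and Motzkin [14], a closed subset of Euclidean space with unique nearest points, or equivalently with a distance function differentiable off the set, is convex. Klee [12] obtained extensions to weakly closed sets in Banach spaces. Vlasov's theorem [16], in the form given in [5], shows that a closed set whose distance function is Fréchet differentiable off the set is convex, provided that the dual norm is strictly convex. We refer to [1] for a survey, and to [7, 13] for related rigidity results on eikonal equations, including convex asymmetric gauges. To our knowledge, all the results of this kind concern a convex ball. Vlasov's argument uses the triangle inequality to produce a nested family of balls missing the target. For nonconvex $F$ this inequality is lost, and $T$ need not solve an eikonal equation. Nor can one pass to the convex hull of $F$, since this may destroy the differentiability of $T$ (see Example 4.5).

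In this paper we show that the target must be convex even when the dynamics is not. In $\mathbb R^n$, it suffices that $\rho$ be differentiable at the points where $F$ touches the boundary of its convex hull, and that $T$ be strictly differentiable, or strongly attained, or satisfy (1), at each $x\notin\Omega$. When $\rho$ is $C^1$ away from the origin, plain differentiability of $T$ is enough. In a Banach space, with $\rho$ uniformly Gâteaux differentiable, we obtain the convexity of the weak closure of $\Omega$. The proof is topological. We construct a retraction onto a neighborhood of the target that respects all the linear functionals at once, and we use it to produce a sphere that would link a missing point of the convex hull.

We next examine how much smoothness is needed. In the plane, the exact condition is the smoothness of $\operatorname{co}F$. In $\mathbb R^3$, a dynamics with a smooth convex hull may admit a helix as a target with a $C^1$ minimal time function. In Hilbert space, even $C^\infty$ smoothness of $\rho$ is insufficient.

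The converse half of the Bunt–Motzkin theorem breaks down strongly. For $C^1$ dynamics in $\mathbb R^n$, differentiability imposes a condition on $F$ relative to a compact target. We show that this condition is exact in the plane and for strictly convex targets. For an open dense set of $C^1$ dynamics, and for the smooth example pictured in [11], it leaves only the singletons.

Section 2 fixes the notation and the two conditions used throughout. The main result is Theorem 3.3, in Section 3. Section 4 deals with the smoothness assumption, and Section 5 with compact targets.

## 2. Notations and preliminary results

Throughout, $X$ is a real Banach space of dimension at least two. A *dynamics* is a set $F=\{\rho\le1\}$, where $\rho\colon X\to\mathbb R$ is positively homogeneous and satisfies, for some $L,m>0$,
$$|\rho(x)-\rho(x')|\le L\|x-x'\|,\qquad \rho(x)\ge m\|x\|\qquad\text{for all }x,x'\in X.$$
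Then $\operatorname{bd}F=\{\rho=1\}$. We call $F$ a *$C^1$ dynamics* if $\rho$ is $C^1$ on $X\setminus\{0\}$. A *target* is a nonempty closed set $\Omega\subset X$. The function $T$ is $L$-Lipschitz, and $T\ge m\,d_\Omega$, where $d_\Omega$ is the distance to $\Omega$. We put $\Omega_\varepsilon:=\{T\le\varepsilon\}$.

Let $\sigma_F$ be the support function of $F$, and let
$$P:=\{p\in X^*:\sigma_F(p)=1\}$$
be the boundary of the polar set of $F$. For $p\in P$ we have $\|p\|\le L$, and the function
$$\delta_p:=\rho-p$$
is nonnegative, positively homogeneous and $2L$-Lipschitz, with $\inf_{\operatorname{bd}F}\delta_p=0$. A convex body is *smooth* if it has only one supporting hyperplane at each boundary point. In finite dimensions, $\operatorname{co}F$ is smooth if and only if $P$ contains no nontrivial segment.

We use the Clarke directional derivative
$$T^\circ(x;h):=\limsup_{x'\to x,\ s\downarrow0}\frac{T(x'+sh)-T(x')}{s},$$
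which is sublinear in $h$, upper semicontinuous in $x$, and is the support function of the Clarke subdifferential $\partial_CT(x)$; see [10]. The function $T$ is *regular* at $x$ if its one-sided directional derivatives exist and equal $T^\circ(x;\cdot)$. This holds, in particular, at points of strict differentiability. We say that $T(x)$ is *strongly attained* if all its minimizing sequences converge to the same point. In finite dimensions this means that $\Pi(x)$ is a singleton. As in [11], $\rho$ is *uniformly Gâteaux differentiable* on a set if it is Gâteaux differentiable there and, for each direction, the difference quotients converge uniformly on that set.

The following lemma is the Danskin–Clarke formula [9, Theorem 2.1], applied to $T$, which near $x$ is a minimum of $C^1$ functions over a compact part of $\Omega$.

**Lemma 2.1.** *Let $F$ be a $C^1$ dynamics in $\mathbb R^n$ and let $x\notin\Omega$. Then*
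$$\partial_CT(x)=-\operatorname{co}\{\rho'(y-x):y\in\Pi(x)\},$$
*and $-T$ is regular at $x$. Consequently, the following are equivalent: $T$ is differentiable at $x$; $\rho'(y-x)$ is the same for all $y\in\Pi(x)$; inclusion (1) holds.*

**Definition 2.2.** (i) The function $T$ satisfies the *descent condition* (D) if
$$\inf_{w\in\operatorname{co}F}T^\circ(x;w)\le-1\quad\text{for all }x\notin\Omega.\tag{D}$$

(ii) The dynamics $F$ satisfies the *smoothness condition* (S) if, for every $p\in P$, every compact $K\subset X$ and every $\varepsilon>0$, there is a continuous map $a\colon K\to X$ such that
$$\delta_p(a(h))\le\varepsilon\quad\text{and}\quad\delta_p(a(h)+h)\le\varepsilon\qquad\text{for all }h\in K.\tag{S}$$

The next two propositions relate these conditions to the usual ones.

**Proposition 2.3.** *The inequality in* (D) *holds at $x\notin\Omega$ in each of the following cases:*

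(i) *$T$ is strictly Fréchet differentiable at $x$;*

(ii) *$\Pi(x)\ne\emptyset$ and $T$ is regular at $x$;*

(iii) *$T(x)$ is strongly attained;*

(iv) *inclusion (1) holds at $x$.*

*Proof.* For $y\in\Omega$, put $v:=(y-x)/\rho(y-x)\in F$. By homogeneity,
$$T(x+sv)\le\rho(y-x)-s\qquad\text{for }0\le s\le T(x).\tag{2}$$

In case (i), apply (2) to a minimizing sequence, with directions $v_k$. These directions are bounded, so Fréchet differentiability gives
$$s\limsup_k\langle T'(x),v_k\rangle\le-s+o(s).$$
Since $T^\circ(x;\cdot)=T'(x)$, the conclusion follows.

In the other cases, let $y\in\Pi(x)$, chosen as in (1) in case (iv). We show that $T^\circ(x;v)\le-1$. In case (ii) this is immediate from (2).

In case (iii), take $x_k\to x$, $s_k\downarrow0$ and $y_k\in\Omega$ with $\rho(y_k-x_k)\le T(x_k)+s_k^2$. Then $(y_k)$ is minimizing for $T(x)$, so $v_k:=(y_k-x_k)/\rho(y_k-x_k)\to v$. By (2) at $x_k$, for large $k$,
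$$T(x_k+s_kv)-T(x_k)\le s_k^2-s_k+Ls_k\|v_k-v\|.$$

In case (iv), we have $T^\circ(x;v)\le\rho^\circ(y-x;-v)$. For $w$ near $y-x$ and small $s>0$,
$$\rho(w-sv)-\rho(w)\le-s+Ls\Big\|v-\frac{w}{\rho(w)}\Big\|.$$
Hence $\rho^\circ(y-x;-v)\le-1$. $\square$

**Proposition 2.4.** *Each of the following assumptions implies* (S):

(i) *$\rho$ is uniformly Gâteaux differentiable on $\operatorname{bd}F$;*

(ii) *every $p\in P$ attains its supremum over $F$ at some point where $\rho$ is Gâteaux differentiable;*

(iii) *$X=\mathbb R^2$ and $\operatorname{co}F$ is smooth.*

*Proof.* Fix $p$, $K$ and $\varepsilon$. In cases (i) and (ii) we take a constant map $a\equiv tv$, with $v\in\operatorname{bd}F$ and $t>0$. Since $\delta_p(tv-h)\ge0$,
$$\delta_p(tv+h)\le 2t\delta_p(v)+t\big[\rho(v+h/t)+\rho(v-h/t)-2\rho(v)\big].\tag{3}$$
Let $h$ range over a finite $\varepsilon/(4L)$-net of $K$. In case (i), first choose $t$ so that the last term of (3) is at most $\varepsilon/4$ for all $v\in\operatorname{bd}F$, and then choose $v$ with $t\delta_p(v)\le\varepsilon/8$. In case (ii), first take the point $v$ given by the assumption, for which $\delta_p(v)=0$, and then choose $t$ in the same way for this $v$. In both cases $\delta_p(tv+h)\le\varepsilon/2$ on the net, and (S) follows by Lipschitz continuity.

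Assume (iii), and let $v$ be an extreme point of $\operatorname{co}F$ with $\langle p,v\rangle=1$. There are extreme points $v_k\ne v$ converging to $v$. Otherwise the boundary near $v$ would consist of two non-collinear segments, contrary to smoothness. All these extreme points lie in $\operatorname{bd}F$, and smoothness gives
$$\delta_p(v_k)=1-\langle p,v_k\rangle=o(\|v_k-v\|).$$
Write $v_k=\langle p,v_k\rangle v+\tau_ke$, where $e$ spans $\ker p$. Then, for large $k$, we have $\tau_k\ne0$ and $\delta_p(v_k)=o(|\tau_k|)$.

Decompose $h=\alpha v+\beta v_k$, and define
$$a(h):=\alpha^-v+\beta^-v_k,\qquad\text{so that}\qquad a(h)+h=\alpha^+v+\beta^+v_k.$$
Here $\alpha^\pm:=\max\{\pm\alpha,0\}$, and similarly for $\beta$. The map $a$ is continuous.

If $\alpha\beta\le0$, each of these two vectors is either a nonnegative multiple of $v$, where $\delta_p=0$, or equals $|\beta|v_k$. Since $\beta\tau_k$ is the $e$-coordinate of $h$, the number $|\beta|\delta_p(v_k)$ tends to zero uniformly on $K$.

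If $\alpha\beta>0$, one of the two vectors is zero and the other is $|\alpha|v+|\beta|v_k$, where $\delta_p\le2L|\beta|\,\|v_k-v\|$. This also tends to zero uniformly on $K$, because now $|\beta|\langle p,v_k\rangle\le|\langle p,h\rangle|$. Thus (S) holds for large $k$. $\square$

## 3. Convexity of the target set

We first construct a retraction, by the standard pseudo-gradient technique for Lipschitz functions (see [8]). What matters is that a single retraction satisfies (4) for all $p\in P$.

**Lemma 3.1.** *Assume* (D). *For every $\varepsilon>0$ there is a continuous retraction $r\colon X\to\Omega_\varepsilon$ such that*
$$\langle p,r(x)-x\rangle\le T(x)+\varepsilon\qquad\text{for all }x\in X,\ p\in P.\tag{4}$$

*Proof.* Let $G(t):=t+\varepsilon(1-e^{-t})$, so that $G'>1$. By (D), for each $x\notin\Omega$ there is $w\in\operatorname{co}F$ with $G'(T(x))\,T^\circ(x;w)<-1$. By upper semicontinuity, the same $w$ works on a neighborhood of $x$. A locally Lipschitz partition of unity and the convexity of $T^\circ(x;\cdot)$ give a locally Lipschitz field $W\colon X\setminus\Omega\to\operatorname{co}F$ with
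$$G'(T(x))\,T^\circ(x;W(x))<-1\qquad\text{for all }x\notin\Omega.$$

Let $\gamma_x$ be the forward trajectory of $W$ starting at $x$. Since $W$ is bounded, $\gamma_x$ can be continued unless it converges to a point of $\Omega$. Moreover, $s\mapsto G(T(\gamma_x(s)))+s$ is nonincreasing. Hence, if $T(x)\ge\varepsilon$, the trajectory reaches $\{T=\varepsilon\}$ at a unique time
$$\tau(x)\le G(T(x))\le T(x)+\varepsilon.$$
The trajectory continues beyond this time, and $T$ decreases strictly along it. By continuous dependence on the initial point, $\tau$ is therefore continuous on $\{T\ge\varepsilon\}$.

Put $r(x):=\gamma_x(\tau(x))$ on this set and $r(x):=x$ on $\Omega_\varepsilon$. Since $\langle p,W\rangle\le1$, we obtain (4). $\square$

The next lemma pushes a compact part of $\Omega_\varepsilon$ into a prescribed half-space, without raising any point by more than a small amount on the way.

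**Lemma 3.2.** *Assume* (D) *and* (S). *Let $z\in\overline{\operatorname{co}}\,\Omega$, $\varepsilon>0$ and $\eta:=(4+L/m)\varepsilon$. For every compact $K\subset\Omega_\varepsilon$ and every $p\in P$, there are a continuous map $H\colon K\times[0,1]\to\Omega_\varepsilon$ and a norm neighborhood $U$ of $p$ such that, for all $y\in K$, $\lambda\in[0,1]$ and $q\in U$,*
$$H(y,0)=y,\qquad\langle q,H(y,\lambda)-y\rangle\le\eta,\qquad\langle q,H(y,1)-z\rangle\le\eta.\tag{5}$$

*Proof.* Let $r$ be as in Lemma 3.1. For $y\in\Omega_\varepsilon$ and $b\in X$, we have
$$T(y-b)\le\rho(b)+Ld_\Omega(y)\le\rho(b)+L\varepsilon/m.$$
So (4) gives
$$\langle p,r(y-b)\rangle\le\langle p,y\rangle+\delta_p(b)+(1+L/m)\varepsilon.\tag{6}$$

Choose $y_p\in\Omega$ with $\langle p,y_p\rangle\le\langle p,z\rangle+\varepsilon$, and let $a$ be given by (S) for the compact set $y_p-K$. Define
$$H(y,\lambda):=r\big(y-\lambda a(y_p-y)\big).$$
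Then $H(y,0)=y$, and (6) yields
$$\langle p,H(y,\lambda)-y\rangle\le(2+L/m)\varepsilon.$$
With $h:=y_p-y$, we also have $y-a(h)=y_p-(a(h)+h)$. Applying (6) to $y_p$ and $b=a(h)+h$, we get
$$\langle p,H(y,1)-z\rangle\le(3+L/m)\varepsilon.$$
As $K$ and the range of $H$ are bounded, (5) holds for all $q$ near $p$. $\square$

**Theorem 3.3.** *Let $F$ be a dynamics satisfying* (S), *and let $\Omega$ be a target whose minimal time function satisfies* (D). *Then the weak closure of $\Omega$ equals $\overline{\operatorname{co}}\,\Omega$. In particular, $\Omega$ is convex whenever it is weakly closed.*

*Proof.* Suppose that some $z\in\overline{\operatorname{co}}\,\Omega$ is not in the weak closure of $\Omega$. Then there are a continuous linear surjection $A\colon X\to\mathbb R^k$ and $d>0$ such that $|A(y-z)|\ge2d$ for all $y\in\Omega$. On the unit sphere $\mathbb S$ of $\mathbb R^k$, consider the continuous map
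$$p(u):=\frac{A^*u}{\sigma_F(A^*u)}\in P,$$
and let $M:=\max_{u\in\mathbb S}\sigma_F(A^*u)$. Fix $\varepsilon>0$ so small that, with $\eta$ as in Lemma 3.2,
$$|A(y-z)|\ge d\quad\text{for all }y\in\Omega_\varepsilon,\qquad\text{and}\qquad(k+1)M\eta<d.\tag{7}$$
We shall construct a continuous map $\phi\colon\mathbb S\to\Omega_\varepsilon$ such that
$$\langle p(u),\phi(u)-z\rangle\le(k+1)\eta\qquad\text{for all }u\in\mathbb S.\tag{8}$$

*Step 1: choice of $k+1$ grids.* Given an arithmetic progression $\Gamma=\theta+\ell\mathbb Z$ with $\ell>0$, let $N(\Gamma)$ be the set of points of $\mathbb R^k$ having at least one coordinate in $\Gamma$. Its complement is a disjoint union of open cubes of side $\ell$.

Start with $K_0:=\{y_0\}$, where $y_0\in\Omega$. Suppose that $0\le j\le k$ and that a compact set $K_j\subset\Omega_\varepsilon$ has been defined. Apply Lemma 3.2 to $K_j$ and to each $p(u)$. The preimages of the resulting neighborhoods cover $\mathbb S$. By the Lebesgue number lemma, there is $\ell_j>0$ with the following property: for each cube $Q$ of side $\ell_j$ meeting $\mathbb S$, some map $H_{j,Q}$ satisfies (5) on $K_j$ for all $q\in p(Q\cap\mathbb S)$.

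Choose $\theta_j$ so that $\Gamma_j:=\theta_j+\ell_j\mathbb Z$ is disjoint from $\Gamma_0,\dots,\Gamma_{j-1}$. Only countably many values are excluded. Let $N_j:=N(\Gamma_j)$, let $\mathcal Q_j$ be the finite family of cubes of this grid that meet $\mathbb S$, and define the compact set
$$K_{j+1}:=K_j\cup\bigcup_{Q\in\mathcal Q_j}H_{j,Q}(K_j\times[0,1]).$$

*Step 2: construction of $\phi$.* A point of $\mathbb R^k$ has $k$ coordinates, and the $k+1$ progressions are pairwise disjoint. Hence $N_0\cap\dots\cap N_k=\emptyset$, and the functions
$$\lambda_j(u):=\frac{d_{N_j}(u)}{\max_{0\le i\le k}d_{N_i}(u)}\in[0,1]$$
are continuous. At each $u$, at least one of them equals $1$.

Put $\phi_0\equiv y_0$, and define $\phi_{j+1}\colon\mathbb S\to K_{j+1}$ by
$$\phi_{j+1}(u):=\begin{cases}H_{j,Q}(\phi_j(u),\lambda_j(u))&\text{if }u\in Q\in\mathcal Q_j,\\ \phi_j(u)&\text{if }u\in N_j.\end{cases}$$
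Since $\lambda_j$ vanishes on $N_j$, the first formula remains valid on $\overline Q\cap\mathbb S$. Thus $\phi_{j+1}$ is continuous. Set $\phi:=\phi_{k+1}$.

Given $u\in\mathbb S$, take $j$ with $\lambda_j(u)=1$. The last inequality in (5) gives $\langle p(u),\phi_{j+1}(u)-z\rangle\le\eta$. By the middle one, each of the at most $k$ later steps adds at most $\eta$. This proves (8).

*Step 3: conclusion.* Extend $\phi$ to a continuous map from the closed unit ball of $\mathbb R^k$ into $\Omega_\varepsilon$ by $\phi(tu):=r(t\phi(u))$, with $r$ from Lemma 3.1. By (7), the map
$$u\mapsto\frac{A(\phi(u)-z)}{|A(\phi(u)-z)|}$$
is continuous from this ball into $\mathbb S$. By Brouwer's theorem it has a fixed point $u\in\mathbb S$. Then (7) and (8) give
$$d\le|A(\phi(u)-z)|=\langle u,A(\phi(u)-z)\rangle=\sigma_F(A^*u)\,\langle p(u),\phi(u)-z\rangle\le(k+1)M\eta<d,$$
a contradiction. The reverse inclusion holds because $\overline{\operatorname{co}}\,\Omega$ is weakly closed. $\square$

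**Remark 3.4.** The idea of deducing convexity from the topological triviality of sections goes back to Aumann [2], and shifted families of disjoint cubes are a classical device of dimension theory (see [15]). Here the grids have to be chosen one after the other. Indeed, $H_{j,Q}$ may carry points very far when $\Omega$ is unbounded, and the neighborhoods available at the next step depend on how far.

Propositions 2.3 and 2.4 and Lemma 2.1 now give the following two results.

**Corollary 3.5.** *Assume that $\rho$ is uniformly Gâteaux differentiable on $\operatorname{bd}F$, and that at each $x\notin\Omega$ one of the conditions of Proposition 2.3 holds. Then the weak closure of $\Omega$ is convex.*

**Corollary 3.6.** *Let $X=\mathbb R^n$, and assume that $\rho$ is differentiable at each point of $F\cap\operatorname{bd}(\operatorname{co}F)$. Suppose that, at each $x\notin\Omega$, the set $\Pi(x)$ is a singleton, or $T$ is regular, or (1) holds. Then $\Omega$ is convex.*

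*In particular, if $F$ is a $C^1$ dynamics and $T$ is differentiable on $\mathbb R^n\setminus\Omega$, then $\Omega$ is convex.*

**Remark 3.7.** When $\rho$ is a norm with strictly convex dual, Vlasov's theorem gives the convexity of $\Omega$ itself in any dimension. We do not know whether the weak closure can be removed from Corollary 3.5 for nonconvex dynamics.

## 4. Smoothness of the dynamics and of its convex hull

A segment in $P$ is always an obstruction. For norms, the use of such a segment to build nonlinear smooth solutions of the eikonal equation is known; see [7] and [13, Example 3.1]. The same idea works without convexity.

**Proposition 4.1.** *If $P$ contains a nontrivial segment, then there is a weakly closed nonconvex target whose minimal time function is real-analytic outside the target.*

*Proof.* Let $[p_1,p_2]\subset P$ with $p_1\ne p_2$. These functionals are linearly independent, since $P$ does not contain $0$ and meets each ray from the origin only once. As their midpoint is in $P$, there are $v_k\in F$ with $\langle p_i,v_k\rangle\to1$ for $i=1,2$. Put
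$$\psi(x):=-\log\big(e^{\langle p_1,x\rangle}+e^{\langle p_2,x\rangle}\big),\qquad\Omega:=\{\psi\le0\}.$$
This set is weakly closed. It contains the points where $(p_1,p_2)$ equals $(0,-2)$ or $(-2,0)$, but not those where it equals $(-1,-1)$. So it is not convex.

For all $x,h\in X$,
$$\psi(x)-\rho(h)\le\psi(x+h)\le\psi(x)-\min_i\langle p_i,h\rangle.$$
The first inequality gives $T\ge\psi$. By the second, if $t>\psi(x)>0$, then $x+tv_k\in\Omega$ for large $k$. Hence $T=\psi$ outside $\Omega$. $\square$

In the plane there is no other obstruction.

**Theorem 4.2.** *For a dynamics $F\subset\mathbb R^2$, the following assertions are equivalent:*

(i) *$\operatorname{co}F$ is smooth;*

(ii) *every target whose minimal time function satisfies* (D) *is convex;*

(iii) *every target whose minimal time function is strictly differentiable outside the target is convex;*

(iv) *every target whose minimal time function is real-analytic outside the target is convex.*

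*Proof.* The implication (i) $\Rightarrow$ (ii) follows from Proposition 2.4(iii) and Theorem 3.3, and (ii) $\Rightarrow$ (iii) from Proposition 2.3. The implication (iii) $\Rightarrow$ (iv) is clear, and (iv) $\Rightarrow$ (i) follows from Proposition 4.1. $\square$

In infinite dimensions a smooth dynamics may hide a segment in $P$, because functionals need not attain their suprema over $F$ (compare [3]). Thus the uniformity in Corollary 3.5 cannot be omitted, even in Hilbert space.

**Example 4.3.** Let $X=\mathbb R\times\mathbb R\times\ell_2$ with its Hilbert norm, and let $D\colon\ell_2\to\ell_2$ be the diagonal operator $De_k=e_k/k$. For $x=(t,s,w)$, put
$$\rho(x):=t+\sqrt{s^2+(\|x\|-2t)^2+\|Dw\|^2}.$$
This function is positively homogeneous and Lipschitz, and
$$\rho(x)\ge t+\big|\|x\|-2t\big|\ge\|x\|/2.$$
The expression under the root vanishes only at the origin, so $\rho$ is $C^\infty$ elsewhere. We have $\rho(x)\ge t+|s|$ and $\rho(1,0,\sqrt3e_k)\to1$. Hence the functionals $x\mapsto t+\lambda s$, $|\lambda|\le1$, all belong to $P$, and Proposition 4.1 applies. $\square$

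We now show that Theorem 4.2 does not extend to $\mathbb R^3$. We need a $C^1$ version, for curves, of Wieacker's theorem [17] that a typical compact set has a smooth convex hull.

**Lemma 4.4.** *Arbitrarily close in the $C^1$ norm to $\gamma_0(\theta):=(\cos\theta,\sin\theta,\cos2\theta)$, there is a closed $C^1$ curve whose convex hull is a smooth convex body containing $0$ in its interior.*

*Proof.* Let $\mathcal B$ be an open ball about $\gamma_0$ in the space of $2\pi$-periodic $C^1$ curves. We take it so small that each of its curves has a regular horizontal projection and has $0$ in the interior of its convex hull. Let $\mathcal G_j$ consist of those $\gamma\in\mathcal B$ such that $|\xi-\xi'|<1/j$ whenever $\xi,\xi'$ are unit vectors for which $\langle\xi,\gamma(\cdot)\rangle$ and $\langle\xi',\gamma(\cdot)\rangle$ have a common maximizer. By compactness, $\mathcal G_j$ is open.

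A boundary point of the convex hull is a convex combination of points of the curve, and each of these lies on all its supporting planes. So a curve in $\bigcap_j\mathcal G_j$ has a smooth convex hull. By Baire's theorem, it remains to show that each $\mathcal G_j$ is dense in $\mathcal B$.

Let $\gamma\in\mathcal B$ be $C^\infty$, and choose a smooth periodic orthonormal frame $n_1,n_2$ normal to $\gamma'$. For $N\in\mathbb N$, put
$$u_N(\theta):=\cos(N\theta)\,n_1(\theta)+\sin(N\theta)\,n_2(\theta),\qquad\gamma_N:=\gamma+N^{-3/2}u_N.$$
Then $\gamma_N\to\gamma$ in $C^1$. Let $\xi$ be a unit vector and let $\theta$ maximize $\langle\xi,\gamma_N(\cdot)\rangle$. All the following estimates are uniform in $\xi$ and $\theta$.

From $\langle\xi,\gamma_N'(\theta)\rangle=0$ we get $\langle\xi,\gamma'(\theta)\rangle=O(N^{-1/2})$. Thus $\xi$ is almost normal to $\gamma$ at $\theta$. Hence there are $\theta_-\le\theta\le\theta_+=\theta_-+2\pi/N$ with $\langle\xi,u_N(\theta_\pm)\rangle=1-o(1)$. Linear interpolation gives
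$$\langle\xi,\gamma(\theta)\rangle\le\max_\pm\langle\xi,\gamma(\theta_\pm)\rangle+O(N^{-2}).$$
Comparing $\langle\xi,\gamma_N(\theta)\rangle$ with $\langle\xi,\gamma_N(\theta_\pm)\rangle$, we obtain $\langle\xi,u_N(\theta)\rangle\ge1-o(1)$. So $\xi=u_N(\theta)+o(1)$, and $\gamma_N\in\mathcal G_j$ for large $N$. $\square$

**Example 4.5.** *There is a dynamics in $\mathbb R^3$ with a smooth convex hull, for which the minimal time function of a helix is strongly attained everywhere and is $C^1$ outside the helix.*

Take a curve $\Gamma$ from Lemma 4.4, so close to $\gamma_0$ that its horizontal projection is a $C^1$ radial graph. Then
$$\Gamma=\{(w,s)\in\mathbb R^2\times\mathbb R:\rho_0(w)=1,\ s=\varphi(w)\},$$
where $\rho_0$ and $\varphi$ are positively homogeneous and $C^1$ away from the origin, and $\rho_0$ is positive there. Choose $M\ge1$ with $(0,0,\pm1/M)\in\operatorname{co}\Gamma$, and put
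$$\rho(w,s):=\rho_0(w)+M|s-\varphi(w)|.$$
The decomposition $(w,s)=(w,\varphi(w))+(0,s-\varphi(w))$ shows that $\Gamma\subset F\subset\operatorname{co}\Gamma$. Hence $\operatorname{co}F$ is smooth.

Let $\ell>0$ be a Lipschitz constant for both $\rho_0$ and $\varphi$, and consider
$$c(\tau):=\frac1{3\ell}(\cos\tau,\sin\tau),\qquad\Omega:=\{(c(\tau),\tau):\tau\in\mathbb R\}.$$
For $x=(w,s)$, the function $\tau\mapsto\tau-s-\varphi(c(\tau)-w)$ increases at rate at least $2/3$. It therefore has a unique zero $\tau(x)$, and
$$\rho\big((c(\tau),\tau)-x\big)\ge\rho_0\big(c(\tau(x))-w\big)+\tfrac13|\tau-\tau(x)|.$$
So $T(x)=\rho_0(c(\tau(x))-w)$ is strongly attained.

If $c(\tau(x))=w$, then $\tau(x)=s$ and $x\in\Omega$. At all other points, the implicit function theorem shows that $\tau(\cdot)$, and hence $T$, is $C^1$. By contrast, Corollary 3.6 shows that the minimal time function of $\Omega$ for the dynamics $\operatorname{co}F$ is not differentiable everywhere outside $\Omega$. $\square$

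## 5. Applications to compact targets

We now ask which compact convex targets actually occur. The first result says that the tangent cones of the target must fit into the complement of the dynamics. It is an instance of the reversibility of classical solutions of Hamilton–Jacobi equations (see [4]), with $\Omega$ playing the role of the velocity set.

**Proposition 5.1.** *Let $F$ be a dynamics and $\Omega$ a compact convex target such that $T$ is Gâteaux differentiable on $X\setminus\Omega$. Then for every $w\ne0$ there is $y\in\Omega$ such that*
$$\rho\big(w+s(y'-y)\big)\ge\rho(w)\qquad\text{for all }y'\in\Omega,\ s\ge0.\tag{9}$$

*Proof.* For $b\in X$ and $s\ge0$, define
$$u(b,s):=\min_{y\in\Omega}\rho(b+sy),\qquad\mu(s):=\max_{y\in\Omega}u(w-sy,s).$$
These functions are Lipschitz, and $\mu(0)=\rho(w)>0$. For $s>0$ we have $u(b,s)=sT(-b/s)$. Since $T$ is Lipschitz, the chain rule applies, and $u$ is Gâteaux differentiable wherever $s>0$ and $u>0$.

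Let $s>0$ with $\mu(s)>0$. Choose $b\in w-s\Omega$ and $y'\in\Omega$ such that
$$\mu(s)=u(b,s)=\rho(b+sy').$$
For $\tau$ near $0$, we have $u(b-\tau y',s+\tau)\le\rho(b+sy')$, with equality at $\tau=0$. So the derivative of the left-hand side vanishes at $\tau=0$. For $\tau>0$, convexity gives $b-\tau y'\in w-(s+\tau)\Omega$. Consequently,
$$\mu(s+\tau)\ge\mu(s)+o(\tau)\qquad\text{as }\tau\downarrow0.$$
The Lipschitz function $\mu$ is therefore nondecreasing as long as it is positive. Hence $\mu\ge\rho(w)$ everywhere.

Thus, for each $k\in\mathbb N$, there is $y_k\in\Omega$ such that $\rho\ge\rho(w)$ on $w+k(\Omega-y_k)$. This set contains $w+s(\Omega-y_k)$ for $0\le s\le k$. Any cluster point of $(y_k)$ satisfies (9). $\square$

From now on, $X=\mathbb R^n$ with $n\ge2$, and $F$ is a $C^1$ dynamics. We write $\operatorname{rbd}$ for the relative boundary.

**Definition 5.2.** A functional $p\ne0$ is a *hollow direction* of $F$ if there is a compact convex set $D$ of dimension $n-1$ in the hyperplane $\{p=1\}$ such that
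$$\max_D\rho>\max_{\operatorname{rbd}D}\rho.$$
We say that $p$ has a *sharp minimum* on $\Omega$ if there are $y\in\Omega$ and $c>0$ such that $\langle p,y'-y\rangle\ge c|y'-y|$ for all $y'\in\Omega$.

Both notions are invariant under positive multiples of $p$. In the plane, $p$ is hollow exactly when $\rho$ is not quasiconvex on the line $\{p=1\}$.

**Theorem 5.3.** *Let $F$ be a $C^1$ dynamics and $\Omega$ a compact target in $\mathbb R^n$. Consider the assertions:*

(i) *$T$ is differentiable on $\mathbb R^n\setminus\Omega$;*

(ii) *$\Omega$ is convex, and for every $w\ne0$ some $y\in\Omega$ satisfies (9);*

(iii) *$\Omega$ is convex, and every hollow direction of $F$ has a sharp minimum on $\Omega$.*

*Then* (i) $\Rightarrow$ (ii) $\Rightarrow$ (iii). *If $\Omega$ is a strictly convex body, then* (i) $\Leftrightarrow$ (ii). *If $n=2$, all three assertions are equivalent.*

*Proof.* The implication (i) $\Rightarrow$ (ii) follows from Corollary 3.6 and Proposition 5.1.

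Assume (ii). Let $p$ be hollow, let $D$ be as in Definition 5.2, and let $w$ maximize $\rho$ on $D$. Then $\rho'(w)$ vanishes on $\ker p$, so $\rho'(w)=\rho(w)p$ by Euler's identity. Take $y$ as in (9), and let $K$ be the closed cone generated by $\Omega-y$. Since $\rho\ge\rho(w)$ on $w+K$, we have $p\ge0$ on $K$. A nonzero vector of $K\cap\ker p$ would give a ray in $w+K$ meeting $\operatorname{rbd}D$, where $\rho<\rho(w)$. Hence $p>0$ on $K\setminus\{0\}$, and (iii) follows by compactness.

Next, assume (ii), with $\Omega$ a strictly convex body. Let $x\notin\Omega$, $y\in\Pi(x)$ and $w:=y-x$. Both $y$ and the point given by (9) minimize the nonzero functional $\rho'(w)$ over $\Omega$, so they coincide. Suppose that $y'\in\Pi(x)$ and $y'\ne y$. Then $(y+y')/2$ is interior to $\Omega$, and so $y'-x$ is interior to $w+2(\Omega-y)$. On this set $\rho\ge\rho(w)=\rho(y'-x)$. This is impossible, since a positively homogeneous function has no positive local minimum. Thus $\Pi(x)$ is a singleton, and Lemma 2.1 gives (i).

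Finally, let $n=2$ and assume (iii). Take $x\notin\Omega$ and distinct $y_1,y_2\in\Pi(x)$, and put
$$\Omega':=\frac{\Omega-x}{T(x)},\qquad v_i:=\frac{y_i-x}{T(x)},\qquad I:=[v_1,v_2].$$
By Lemma 2.1, it suffices to prove that $\rho'(v_1)=\rho'(v_2)$. We have $\rho\ge1$ on $\Omega'$ and $\rho(v_i)=1$. In particular $0\notin\Omega'$, and $v_1,v_2$ are linearly independent.

On the convex cone $\bigcup_{\lambda>0}\lambda\Omega'$, the function
$$g(w):=\max\{\lambda>0:w\in\lambda\Omega'\}$$
is concave and positively homogeneous. It satisfies $g\le\rho$, and $g\ge1$ on $\Omega'$.

Let $w$ be a point of the open segment $(v_1,v_2)$ at which $g$ is differentiable, and put $q:=g'(w)$. Then $q\ge g$, so $q\ge1$ on $\Omega'$, with equality at $w/g(w)$. This minimum is not sharp. Indeed, as $w'\to w$ in $I$, the points $w'/g(w')\in\Omega'$ satisfy
$$\langle q,w'/g(w')\rangle-1=o(|w'-w|),$$
while their distance to $w/g(w)$ is at least a positive multiple of $|w'-w|$. By (iii), $q$ is not hollow. Testing this on the segment with endpoints $v_i/\langle q,v_i\rangle$, which contains $w/g(w)$, we obtain
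$$1\le\frac{\rho(w)}{g(w)}\le\max_{i=1,2}\frac1{\langle q,v_i\rangle}\le1.\tag{10}$$

Such points $w$ are dense in $I$, so $\rho=g$ on $(v_1,v_2)$. By homogeneity, $g$ is then differentiable at every point of $(v_1,v_2)$, and (10) holds at all of them. If $\max_I\rho>1$, then at a maximum point $w$ we would have
$$\langle q,v_1\rangle=\langle q,v_2\rangle=g(w)>1,$$
contradicting (10). Hence $\rho=1$ on $I$. It follows that $\rho$ is linear on the sector spanned by $v_1,v_2$, and the continuity of $\rho'$ gives $\rho'(v_1)=\rho'(v_2)$. $\square$

For instance, a convex polygon in the plane has a differentiable minimal time function outside it if and only if none of the inner normals of its edges is hollow. For smooth targets the situation is rigid.

**Corollary 5.4.** *Let $F$ be a $C^1$ dynamics, and let $\Omega$ be the closure of a nonempty bounded open set with $C^1$ boundary. Then $T$ is differentiable on $\mathbb R^n\setminus\Omega$ if and only if both $\Omega$ and $F$ are convex.*

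*Proof.* If $T$ is differentiable, then $\Omega$ is convex and smooth. By (9), for each $w\in\operatorname{bd}F$ we have $\rho\ge1$ on a closed half-space whose boundary passes through $w$. This half-space misses $0$, so it has the form $\{q\ge1\}$ with $\langle q,w\rangle=1$. Then $q\le\rho$, with equality at $w$. Hence $\rho$ is a supremum of linear functionals.

Conversely, if both sets are convex, then so is $T$. Any subgradient of $T$ at $x\notin\Omega$ equals $-\rho'(y-x)$ for every $y\in\Pi(x)$, and Lemma 2.1 applies. $\square$

We equip the set of $C^1$ dynamics with the $C^1$ norm of $\rho$ on the Euclidean unit sphere.

**Theorem 5.5.** *Let $n\ge2$. The $C^1$ dynamics in $\mathbb R^n$ for which every nonzero functional is hollow form an open dense set. For each of them, a compact target has a minimal time function differentiable outside the target if and only if it is a singleton.*

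*Proof.* We begin with the second assertion. Singletons clearly have the stated property. Conversely, if $\Omega$ has it, then by Theorem 5.3 every $p\ne0$ has a sharp minimum on $\Omega$. The minimizer is therefore unique and locally constant in $p$. Since $\mathbb R^n\setminus\{0\}$ is connected, a single point minimizes all linear functionals on $\Omega$. So $\Omega$ is that point.

By central projection, $p$ is hollow if and only if there is a compact convex set $D$ of dimension $n-1$, whose affine hull misses $0$, such that
$$p>0\ \text{ on }D\qquad\text{and}\qquad\max_D\frac\rho p>\max_{\operatorname{rbd}D}\frac\rho p.\tag{11}$$
For fixed $D$, this condition is open in $(p,\rho)$. The compactness of the unit sphere now gives openness.

For density, fix $\rho$ and $0<\eta\le\min\{1,2m\}$. Choose distinct $q_1,\dots,q_J\in P$ forming an $\eta/4$-net of $P$, and $v_j\in\operatorname{bd}F$ with $\langle q_j,v_j\rangle=1$. Since $\delta_{q_j}$ attains its minimum at $v_j$, we have $\rho'(v_j)=q_j$. Hence the $v_j$ lie on distinct rays.

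Let $\chi\ge0$ be a smooth function on $\mathbb R^n$, supported in the unit ball, with $\chi(0)=1$. For $0<r\le1$, put
$$D_j:=\{w:\langle q_j,w\rangle=1,\ |w-v_j|\le r\},\qquad\beta_j(x):=r\langle q_j,x\rangle\,\chi\Big(\frac1r\Big(\frac{x}{\langle q_j,x\rangle}-v_j\Big)\Big),$$
with $\beta_j(x):=0$ when $\langle q_j,x\rangle\le0$. Each $\beta_j$ is positively homogeneous, smooth away from $0$, and supported in the cone over $D_j$. Its gradient is bounded by a constant depending only on $m$, $L$ and $\chi$. For small $r$ these cones meet only at $0$. Therefore
$$\tilde\rho:=\rho+\eta\sum_j\beta_j$$
defines a $C^1$ dynamics at distance $O(\eta)$ from the given one.

Let $p\in P$, choose $j$ with $|p-q_j|\le\eta/4$, and put $\kappa:=\langle p,v_j\rangle$. Since $|v_j|\le1/m$, we have $\kappa\ge1/2$. At the point $v_j$,
$$\frac{\tilde\rho}p=\frac{1+\eta r}{\kappa}.$$
On $D_j$ we have $p\ge\kappa-\eta r/4\ge\kappa(1-\eta r/2)>0$, and on $\operatorname{rbd}D_j$ we have $\tilde\rho=\rho=1+o(r)$. Hence
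$$\frac{\tilde\rho}p\le\frac{1+\eta r/2+o(r)}{\kappa}\qquad\text{on }\operatorname{rbd}D_j,$$
uniformly in $p$ and $j$. For small $r$, condition (11) thus holds for $\tilde\rho$ and every $p\in P$. Every nonzero functional is a positive multiple of an element of $P$, which completes the proof. $\square$

**Example 5.6.** Consider the dynamics $F_2$ of [11, Example 4.6]. In polar coordinates its Minkowski functional is $\rho(x)=|x|/R(\theta)$, where
$$R(\theta):=1+\tfrac12\sin(7\sin\theta).$$
We show that all its directions are hollow. Hence, by Theorem 5.5, the minimal time function of any compact target with more than one point fails to be differentiable at some outside point.

Put $\psi(\theta):=\theta-\arctan(R'(\theta)/R(\theta))$ and $p:=(\cos\alpha,\sin\alpha)$. Along the line $\{p=1\}$, parametrized by $\theta\in(\alpha-\pi/2,\alpha+\pi/2)$,
$$\frac d{d\theta}\log\rho=\tan(\theta-\alpha)-\tan(\theta-\psi(\theta)),$$
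which has the sign of $\psi(\theta)-\alpha$. Suppose that $\psi(\theta')>\alpha>\psi(\theta'')$ for some $\theta'<\theta''$. Then the analytic function $\psi-\alpha$ changes sign from positive to negative at some $\theta_0$, and $|\theta_0-\alpha|=|\theta_0-\psi(\theta_0)|<\pi/2$. So $\rho$ has a strict local maximum on the line, and $p$ is hollow.

Let $\theta_i:=\arcsin(i\pi/7)$ for $i=1,2$. At the following six angles, listed in increasing order, we have $R=1$ and $R'=\pm\frac72\cos\theta$. The values of $\psi$ are given to the nearest degree.

| $\theta$ | $\theta_2-\pi$ | $-\theta_2$ | $-\theta_1$ | $0$ | $\theta_1$ | $\theta_2$ |
|---|---|---|---|---|---|---|
| $\psi(\theta)$ | $-59^\circ$ | $-121^\circ$ | $46^\circ$ | $-74^\circ$ | $99^\circ$ | $7^\circ$ |

The three descents cover all $\alpha\in[-90^\circ,90^\circ]$. The remaining directions follow from the symmetry of $F_2$ about the vertical axis. $\square$

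## References

[1] A. R. Alimov, I. G. Tsar'kov: *Connectedness and solarity in problems of best and near-best approximation*, Russian Math. Surveys 71(1) (2016) 1–77.

[2] G. Aumann: *On a topological characterization of compact convex point sets*, Ann. of Math. 37 (1936) 443–447.

[3] D. Azagra, R. Deville: *James' theorem fails for starlike bodies*, J. Funct. Anal. 180 (2001) 328–346.

[4] E. N. Barron, P. Cannarsa, R. Jensen, C. Sinestrari: *Regularity of Hamilton–Jacobi equations when forward is backward*, Indiana Univ. Math. J. 48 (1999) 385–409.

[5] J. M. Borwein, S. P. Fitzpatrick, J. R. Giles: *The differentiability of real functions on normed linear space using generalized subgradients*, J. Math. Anal. Appl. 128 (1987) 512–534.

[6] L. N. H. Bunt: *Bijdrage tot de theorie der convexe puntverzamelingen*, Thesis, University of Groningen (1934).

[7] L. A. Caffarelli, M. G. Crandall: *Distance functions and almost global solutions of eikonal equations*, Comm. Partial Differential Equations 35 (2010) 391–414.

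[8] K.-C. Chang: *Variational methods for non-differentiable functionals and their applications to partial differential equations*, J. Math. Anal. Appl. 80 (1981) 102–129.

[9] F. H. Clarke: *Generalized gradients and applications*, Trans. Amer. Math. Soc. 205 (1975) 247–262.

[10] F. H. Clarke: *Optimization and Nonsmooth Analysis*, Wiley, New York (1983).

[11] A. Hantoute, T. Zakaryan: *Subdifferentiation of the infimal convolution and minimal time problems*, J. Convex Analysis 27(1) (2020) 313–333.

[12] V. Klee: *Convexity of Chebyshev sets*, Math. Ann. 142 (1961) 292–304.

[13] T. M. Lê, S. Tapia-García: *Sharp regularity results for eikonal equations in Banach spaces*, arXiv:2609.20145 (2026).

[14] T. S. Motzkin: *Sur quelques propriétés caractéristiques des ensembles convexes*, Atti Accad. Naz. Lincei Rend. 21 (1935) 562–567.

[15] P. A. Ostrand: *Dimension of metric spaces and Hilbert's problem 13*, Bull. Amer. Math. Soc. 71 (1965) 619–622.

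[16] L. P. Vlasov: *Almost convex and Chebyshev sets*, Math. Notes 8 (1970) 776–779.

[17] J. A. Wieacker: *The convex hull of a typical compact set*, Math. Ann. 282 (1988) 637–644.
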